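# A Universal Threshold for Efficient Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few inliers suffice to recover a $d$-dimensional subspace exactly, in polynomial time, from $N$ points in $\mathbb R^D$. Let $N$ be polynomial in $D$ and let $d/D$ be bounded away from 1. For Gaussian inliers with any covariance, we show that $N^{\varepsilon}\max(d,N^{\min(d/D,1/2)})$ inliers suffice for every fixed $\varepsilon>0$. The outliers may be any points in general position that are chosen independently of the inlier sample. For centered log-concave inliers, $N^\varepsilon\max(d,\sqrt N)$ inliers suffice. When $d$ is proportional to $D$, earlier guarantees for such outliers require a constant fraction of inliers. We also prove a matching lower bound for a broad class of statistics in the Haystack Model. With at most $N^{\min(d/D,1/2)-\varepsilon}$ inliers, no sum of arbitrary functions of $c\log N$ points separates this model from pure noise. In this sense, spherical Gaussian outliers are as hard as any others.

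## 1. Introduction

In robust subspace recovery (RSR), some points of a dataset lie on an unknown subspace, and the task is to find that subspace. These points are the inliers, and the rest are outliers. For data in general position, exhaustive search succeeds as soon as the inliers outnumber the dimension of the subspace. Known efficient methods need far more inliers, and a central goal of the area is to learn how many they really need (Lerman and Maunu, 2018).

Maunu, Zhang and Lerman (2019) approached this question through the non-convex least absolute deviations energy. They proved that gradient descent tolerates any fixed fraction of outliers in the Haystack Model, once the sample is very large. They also compared about a dozen methods in that model and stressed the need for guarantees beyond spherically symmetric data. Their comparison leaves two questions open. What is the best guarantee available to an efficient method? How much of it survives when the outliers have no symmetry?

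We address both questions and find a single threshold. Section 1.1 describes the setting, and Section 1.2 summarizes the results. Sections 1.3 and 1.4 give the outline and notation.

### 1.1 Essential Background

The dataset has $N$ points in $\mathbb R^D$, of which $N_{\rm in}$ lie on a $d$-subspace $L_*$. In the *Haystack Model* of Lerman et al. (2015), with equal scales, the inliers are i.i.d. $\mathcal N(0,P_{L_*}/d)$ and the outliers are i.i.d. $\mathcal N(0,I/D)$.

Our algorithm works in a much larger model, which we call the *oblivious model*. An adversary chooses $L_*$, a centered log-concave distribution $\mu$ whose covariance has range $L_*$, and the outliers. The outliers need only be in general position:

> **(GP)** Any $D$ or fewer outliers are linearly independent, and any $D-d$ or fewer are linearly independent modulo $L_*$.

The inliers are then drawn i.i.d. from $\mu$. Condition (GP) is purely qualitative. The outliers may form tight clusters, lie near decoy subspaces, or approach $L_*$ at many scales. The condition holds almost surely for independent draws from any densities, so the model includes the Haystack Model with arbitrary scales.

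### 1.2 Contribution of This Work

Suppose that $N$ is polynomial in $D$ and that $d/D$ is bounded away from 1. Define
$$N_*=\max\left(d,\;N^{\min(d/D,\,1/2)}\right).$$

- Theorem 1 gives a polynomial-time algorithm that recovers $L_*$ exactly in the oblivious model from $N^\varepsilon N_*$ Gaussian inliers. For any centered log-concave $\mu$, it needs $N^\varepsilon\max(d,\sqrt N)$ inliers.
- Theorem 2 shows that, in the Haystack Model with $N_{\rm in}\le N^{\min(d/D,1/2)-\varepsilon}$, statistics built from $c\log N$ points at a time cannot even detect the inliers. The term $d$ in $N_*$ is necessary for any method, since fewer than $d$ inliers do not determine $L_*$.

For example, let $d=D/2$ and $N=D^2$. The usual condition $N_{\rm in}/N>d/D$ requires more than $D^2/2$ inliers, while we need $D^{1+2\varepsilon}$. For $d=D/4$, we need $D^{1+4\varepsilon}$ inliers among $D^4$ points. Both counts are nearly optimal even for exhaustive search.

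Theorem 2 is unconditional for its class of statistics. Like other bounds of its kind, it is evidence of hardness for general algorithms and not a proof of it. Our algorithm has a large polynomial running time and is meant to locate the threshold.

### 1.3 Paper Organization

Section 2 reviews earlier work and the results we cite. Section 3 presents the algorithm and proves its guarantee. Section 4 proves the lower bound and compares methods. Section 5 lists open problems, and Appendix A contains two deferred proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For $\Sigma\succeq0$ and symmetric $B$, we set $\|B\|_\Sigma=\|\Sigma^{1/2}B\Sigma^{1/2}\|_F$. A *circuit* is a minimal linearly dependent set.

Two constants $\varepsilon\in(0,1/2)$ and $\kappa\ge1$ are fixed throughout. We always assume that $D\le N\le D^\kappa$ and that $D$ is sufficiently large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\varepsilon$ and $\kappa$. An event holds *w.h.p.* if it fails with probability $O(N^{-c})$. A probability is *negligible* if it is $N^{-\omega(1)}$.

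## 2. Background and Review of Previous Work

### 2.1 Review of Previous Work

Hardt and Moitra (2013) recover $L_*$ from data in general position when $N_{\rm in}/N>d/D$. They also show that a worst-case gap version of the problem is Small Set Expansion hard below this fraction. Tyler's M-estimator attains the same threshold (Zhang, 2016; Lerman and Zhang, 2026). A subspace-constrained variant goes below it when suitably initialized (Lerman and Zhang, 2024). For randomly perturbed data, Bhaskara et al. (2019) reach a fraction of about $(d/D)^\ell$ with about $D^\ell$ points. This fraction is still constant when $d$ is proportional to $D$ and $N$ is polynomial in $D$.

Vanishing fractions have been reached for symmetric outliers. The large-sample result of Maunu et al. (2019) amounts to $N_{\rm in}\gtrsim dN^{5/6}$. Zhu et al. (2018) tolerate a number of uniform outliers that is quadratic in $N_{\rm in}$, up to factors polynomial in the dimension. The closest precedent for our exponent $d/D$ is due to Soltanolkotabi and Candès (2012). For uniformly distributed inliers and outliers, their method needs about $d(N/D)^{Cd/D}$ inliers. For noiseless regression, which is related to $d=D-1$, Diakonikolas et al. (2025) give evidence that efficient methods need a sample size quadratic in the inverse inlier fraction.

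List-decoding methods allow adaptive outliers and do not assume general position (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). In polynomial time they return a list of candidates, with an error bound that grows with $N/N_{\rm in}$. Those guarantees are incomparable to ours.

Several ideas below are borrowed:

- The use of radial isotropy in RSR comes from Hardt and Moitra (2013).
- Large inner products between inliers are the basis of Coherence Pursuit (Rahmani and Atia, 2017).
- Recursive splitting along polynomial tests comes from the multifilter method (Diakonikolas et al., 2018, 2023).
- Our product tests were suggested by the tensored rows that Błasiok et al. (2024) use for semirandom planted clique.
- The random partition is that of Miller et al. (2013).
- The lower bound uses the coordinate degree framework (Hopkins, 2018; Kunisky, 2024), with conditioning in the spirit of Dhawan et al. (2023).

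### 2.2 Review of Scaling and Concentration Results

**Fact 1** (Dadush and Ramachandran, 2024, Theorem 2.4). *Let the finite set $T$ span $\mathbb R^D$, and let $\eta\in(0,1)$. With $\mathrm{poly}(|T|,\log(1/\eta))$ arithmetic operations, one can find one of the following:*

- *a subset $T'\subset T$ with $D|T'|/|T|>\operatorname{rank}T'$;*
- *weights $c_x>0$ such that $S=\sum_{x\in T}c_xxx^\top$ satisfies $c_x\,x^\top S^{-1}x\ge(1-\eta)D/|T|$ for all $x\in T$.*

**Fact 2** (Batson et al., 2012). *If $S=\sum_{x\in T}c_xxx^\top$ with $c_x\ge0$, then some nonnegative combination $S'$ of $O(D/\eta^2)$ of the matrices $xx^\top$ satisfies $S\preceq S'\preceq(1+\eta)S$.*

**Fact 3** (Warren, 1968; Pollack and Roy, 1993). *Any $n$ real polynomials of degree at most $D$ in $r\le n$ variables realize at most $(CDn/r)^r$ sign patterns in $\{-,0,+\}^n$.*

**Fact 4.** *Let $g\in\mathbb R^D$ be centered and log-concave with covariance $\Sigma$, and let $B$ be symmetric. Except with negligible probability,*
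$$|g^\top Bg-\operatorname{tr}(B\Sigma)|\le \|B\|_\Sigma\log^4N. \tag{1}$$
*If $B\succeq0$ and $\operatorname{tr}(B\Sigma)>0$, then for all $s>0$,*
$$\Pr\big(g^\top Bg\le s\operatorname{tr}(B\Sigma)\big)\le C\sqrt s,\qquad \mathbb E(g^\top Bg)^2\le C\operatorname{tr}(B\Sigma)^2. \tag{2}$$

Indeed, Carbery and Wright (2001) show that a quadratic polynomial $f$ of a log-concave vector satisfies $\|f\|_{L^q}\le Cq^2\|f\|_{L^1}$ and $\Pr(|f|\le s\|f\|_{L^1})\le C\sqrt s$. This gives (2). Isotropic log-concave measures in dimension at most $D$ have Poincaré constant $O(\log D)$ (Klartag, 2023). Hence $\operatorname{Var}(g^\top Bg)\le C\|B\|_\Sigma^2\log D$, and Markov's inequality with $q=\log^{3/2}N$ gives (1).

## 3. A Scale-and-Split Method for RSR and its Guarantees

Section 3.1 describes the method, and Section 3.2 states its guarantee and sets up the proof. Section 3.3 shows that a round keeps almost all inliers. Section 3.4 shows that a round removes a constant fraction of the data, and Section 3.5 combines the rounds.

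### 3.1 Recovery by Scaling and Splitting

Each round makes the current data nearly radially isotropic. It then builds quadratic tests from fresh points and groups the data by their test values. The inliers give nearly equal values, so they stay together. We will show that a constant fraction of the data cannot imitate them. Once the inliers are dense enough in their group, scaling fails and exposes $L_*$.

The parameters are
$$k=2\lceil2\kappa\rceil,\qquad \lambda=D^{\varepsilon/(100k)},\qquad \eta=\frac{\varepsilon}{100},\qquad m=\lceil\lambda^{12}\rceil,\qquad \tau=\Big\lceil\frac{40}{\varepsilon}\log N\Big\rceil .$$
Thus $k$ is even, $D^{k/4}\ge N$ and $\lambda^{5k}\le N^{\varepsilon/20}$. Also, $\lambda$ exceeds every fixed power of $\log N$.

We first draw $5\tau$ disjoint *batches* in sequence. Each batch takes every point not yet taken independently with probability $1/\lambda$. Round $t$ uses batches $5t-4,\dots,5t$.

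The algorithm explores a tree. A node in round $t$ has a *region* $R\subset\mathbb R^D\setminus\{0\}$. Its *cell* $\mathcal C$ is the set of data points in $R$ that belong to no batch of an earlier round. The root is in round 1 and has $R=\mathbb R^D\setminus\{0\}$. Nodes with an empty cell or with $t>\tau$ are dropped, and the algorithm stops at its first output.

**Algorithm 1 (processing a node).** Let $T,P,Z,Y,W$ be the intersections of $\mathcal C$ with the five batches of the round, in this order.

1. **Scale.** If $|T|\le D$ or $T$ does not span $\mathbb R^D$, output the span of a circuit in $T$, or abandon the node if there is none. Otherwise apply Fact 1. If it returns $T'$, output the span of a circuit in $T'$. If it returns $S$, choose $A$ with $A^\top A=S^{-1}$ and write
$$\hat x=\sqrt D\,Ax/\|Ax\|.$$

2. **Build tests.** Put $u_p=\hat p/\sqrt D$ for $p\in P$. Call $p$ a *pivot* if $\langle u_p,u_q\rangle^2\le D^{-1/4}$ for all other $q\in P$. Sums over $p$ run over the pivots. The *tests* are the nonzero matrices among the following.

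   (i) The identity, and $u_pu_p^\top$ for each pivot $p$.

   (ii) For each $z\in Z$, the sum $B_z$ of $u_pu_p^\top$ over the $m$ pivots with largest $|\langle u_p,\hat z\rangle|$ (or over all pivots, if there are fewer).

   (iii) For $0\le j<k$, $y_1,\dots,y_j\in Y$ and $z_1,\dots,z_j\in Z$, every slice of the tensor
$$M_j=\sum_p\ \prod_{i=1}^j\big(\langle u_p,\hat z_i\rangle^2-\langle u_p,\hat y_i\rangle^2\big)\ u_p^{\otimes 2(k-j)}. \tag{3}$$
   A slice is the symmetric matrix obtained by fixing all but the first two indices.

3. **Split.** Let $\Phi(x)$ be the vector with one entry $\hat x^\top B\hat x/\|B\|_F$ for each test $B$. Draw independent exponential variables $\xi_w$, $w\in W$, with mean $\lambda^4$. Assign $x\in R$ to the $w$ that minimizes the score $\|\Phi(x)-\Phi(w)\|_\infty-\xi_w$, provided the minimum is at most $2\lambda^3$. Break ties in a fixed order. For each $w$, the points assigned to $w$ form the region of a child.

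4. **Filter.** For each test $B$ and each nonzero $Q\in\{B^2\}\cup\{B\hat w\hat w^\top B:w\in W\}$, form a child with region
$$\{x\in R:\ \hat x^\top Q\hat x\ge\sqrt\lambda\,\operatorname{tr}Q\}.$$
   Keep it only if its cell has at most $2|\mathcal C|/\sqrt\lambda$ points.

The algorithm does not need to know $d$, $N_{\rm in}$ or $\mu$. We count real arithmetic operations, including comparisons and square roots.

### 3.2 Exact Recovery in Polynomial Time

**Theorem 1 (Exact Recovery).** *Assume the oblivious model with $D\le N\le D^\kappa$ and $1\le d\le(1-\varepsilon)D$. Suppose that one of the following holds:*

*(a) $N_{\rm in}\ge N^\varepsilon\max(d,\sqrt N)$;*

*(b) $\mu$ is Gaussian and $N_{\rm in}\ge N^\varepsilon\max(d,N^{d/D})$.*

*Then the algorithm uses $N^{O(1)}$ operations and outputs $L_*$ w.h.p. Almost surely, it outputs no other subspace.*

**Remark.** One may first replace each point by a canonical unit vector on its line. The theorem therefore survives arbitrary nonzero rescaling of individual points. In particular, (b) extends to centered elliptical inliers with no atom at the origin, without moment assumptions.

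If $d>D/2$, then (b) implies (a). We therefore assume $d\le D/2$ in case (b).

**Lemma 1.** *The algorithm uses $N^{O(1)}$ operations, and almost surely any output equals $L_*$.*

*Proof.* A node has $N^{O(1)}$ tests and children. The children from Step 3 have disjoint cells, and each child kept in Step 4 has at most $2|\mathcal C|/\sqrt\lambda\le N^{-c}|\mathcal C|$ points. For a large constant $a$, the sum of $|\mathcal C|^a$ over the nodes of a round therefore at most doubles from one round to the next. Each round has at most $2^\tau N^a=N^{O(1)}$ nodes.

Now consider $i\le d$ inliers and $j$ outliers, with $i+j\le D$. By (GP), the outliers span a $j$-subspace $V$ with
$$\dim(V\cap L_*)=\max(0,j-D+d)\le d-i.$$
Since $\mu$ has a density on $L_*$, the $i+j$ points are almost surely independent. A circuit with at most $D$ points thus consists of exactly $d+1$ inliers, and it spans $L_*$.

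Every circuit in Step 1 has at most $D$ points. For a set $T'$ returned by Fact 1, note that $|T|>D$ gives $\operatorname{rank}T'<\min(D,|T'|)$, so such a circuit exists. ∎

To prove that there is an output, we follow one path down the tree. The *history* before round $t$ consists of the earlier batches, including their points, and the earlier variables $\xi_w$. We choose each node of the path as a function of the history and of $\mu$. We will maintain
$$\mu(R)\ge1-\lambda^{-1/9}. \tag{4}$$

An inlier in a batch of round $t$ is *fresh*: given the history, the batch memberships and all other points, it has law $\mu$. Some events below involve points of later batches. We never condition on these events and only add up their failure probabilities, so freshness is preserved. A statement "w.h.p., if $E$ then $F$" means that $\Pr(E\setminus F)=O(N^{-c})$.

By the Chernoff bound, w.h.p. every batch contains at least $2n_0$ inliers, where
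$$n_0=N_{\rm in}/(4\lambda).$$

Fix a node of the path that satisfies (4). W.h.p., each of $T,P,Z,Y,W$ contains at least $n_0>d$ inliers. In particular, the node is not abandoned. If Step 1 produces an output, we are done. **For the rest of this section, assume that Step 1 returns a scaling.**

The leverage scores $c_xx^\top S^{-1}x$ of the inliers in $T$ sum to at most $d$. Hence $(1-\eta)n_0D/|T|\le d$, which gives
$$|\mathcal C|\ge|T|\ge\lambda^4D. \tag{5}$$

The scaling was fitted to $T$ alone. The next lemma shows that it controls the whole cell. Its proof is in Appendix A.1.

**Lemma 2 (The Scaling Generalizes).** *W.h.p., for all nonzero $Q\succeq0$ and all $1\le s\le\sqrt\lambda$,*
$$\#\{x\in\mathcal C:\ \hat x^\top Q\hat x\ge s\operatorname{tr}Q\}\le\frac{1+5\eta}{s}\,|\mathcal C|.$$
*For $s=1+\varepsilon/5$, the right side is at most $(1-\varepsilon/10)|\mathcal C|$.*

### 3.3 Keeping the Inliers Together

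For $x\sim\mu$, let $g$ be $Ax$ multiplied by the constant that makes $\mathbb E\|g\|^2=D$. Then $g$ is centered and log-concave, its covariance $\Sigma$ has rank $d$ and trace $D$, and $\hat x=\sqrt D\,g/\|g\|$. Call the node *tame* if
$$\|B\|_\Sigma\le\lambda\|B\|_F\quad\text{for every test }B.$$
The outliers influence $A$, so they may make $\Sigma$ badly conditioned. Step 4 turns this to our advantage.

**Lemma 3.** *W.h.p., if the node is not tame, then Step 4 keeps a child $R'$ with $\mu(R\setminus R')\le C\lambda^{-1/8}$. This child can be chosen as a function of the history before the next round.*

*Proof.* Let $B$ be the first test with $\operatorname{tr}(B\Sigma B\Sigma)>\lambda^2\operatorname{tr}B^2$. It is determined before the fifth batch is drawn. We claim that, for a constant $c_0>0$, w.h.p. some $Q$ in Step 4 satisfies
$$\operatorname{tr}(Q\Sigma)\ge c_0\lambda\operatorname{tr}Q. \tag{6}$$

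If $\operatorname{tr}(B^2\Sigma)>\lambda\operatorname{tr}B^2$, take $Q=B^2$. Otherwise $\operatorname{tr}(B\Sigma B\Sigma)>\lambda\operatorname{tr}(B^2\Sigma)$. By (4), (2) and Markov's inequality, with probability at least $1/2$ a fresh inlier $w$ lies in $R$ and satisfies
$$g^\top B\Sigma Bg\ge c\operatorname{tr}(B\Sigma B\Sigma),\qquad \|Bg\|^2\le10\operatorname{tr}(B^2\Sigma).$$
W.h.p. $W$ contains such an inlier, and then $Q=B\hat w\hat w^\top B$ satisfies (6).

Choose the child of the first $Q$ that satisfies (6). By (2) and Markov's inequality, outside a set of $\mu$-measure $C\lambda^{-1/8}$ we have
$$g^\top Qg\ge\lambda^{-1/4}\operatorname{tr}(Q\Sigma),\qquad\|g\|^2\le c_0\lambda^{1/4}D.$$
These imply $\hat x^\top Q\hat x\ge\sqrt\lambda\operatorname{tr}Q$. Lemma 2 with $s=\sqrt\lambda$ shows that the cell of this child meets the size limit. ∎

We turn to tame nodes. Since $I$ is a test, a tame node satisfies
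$$\|\Sigma\|\le\|\Sigma\|_F\le\lambda\sqrt D. \tag{7}$$
Whether (7) holds is decided by the first batch of the round. Let $\Sigma_0$ be the part of the spectral decomposition of $\Sigma$ with eigenvalues at most $D^{1/8}$. Let $P_{\rm in}$ be the set of inliers in $P$.

**Lemma 4.** *Assume (7).*

*(i) For fixed $B$ with $\|B\|_\Sigma\le\lambda\|B\|_F$ and $x\sim\mu$, we have $|\hat x^\top B\hat x-\operatorname{tr}(B\Sigma)|\le\lambda^3\|B\|_F$ except with negligible probability.*

*(ii) W.h.p., every point of $P_{\rm in}$ is a pivot, and all distinct $p,q\in P_{\rm in}$ satisfy*
$$u_p^\top\Sigma_0u_p\ge(1-\eta)D/d,\qquad |u_p^\top\Sigma_0u_q|\le D^{-1/4}.$$

*Proof.* Each random estimate below follows from (1) and fails with negligible probability. First,
$$\big|\|g\|^2-D\big|\le\lambda\sqrt D\log^4N. \tag{8}$$
Also $|\operatorname{tr}(B\Sigma)|\le\lambda\sqrt D\|B\|_F$ by (7). Since $\hat x^\top B\hat x=(D/\|g\|^2)\,g^\top Bg$, the deviation in (i) is at most $2(\lambda+\lambda^2)\|B\|_F\log^4N$. This proves (i).

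For (ii), let $g$ correspond to an inlier $p$ of the second batch, and condition on all other points. For a fixed vector $v$, (1) gives
$$\langle g,v\rangle^2\le2\,v^\top\Sigma v\,\log^4N.$$
Taking $v=u_q$ and using (7) and (8), we get $\langle u_p,u_q\rangle^2\le3\lambda D^{-1/2}\log^4N\le D^{-1/4}$. Taking $v=\Sigma_0u_q$, we get $(u_p^\top\Sigma_0u_q)^2\le3D^{-5/8}\log^4N\le D^{-1/2}$.

Finally, $\operatorname{tr}(\Sigma-\Sigma_0)\le D^{-1/8}\|\Sigma\|_F^2=o(D)$. Since $\Sigma_0$ has rank at most $d$, the Cauchy–Schwarz inequality gives $\operatorname{tr}\Sigma_0^2\ge(1-o(1))D^2/d$. The form $g^\top\Sigma_0g$ has mean $\operatorname{tr}\Sigma_0^2$, and $\|\Sigma_0\|_\Sigma\le D^{3/4}$. The remaining bound follows from (1) and (8). ∎

Say that a point $x$ *passes* a matrix $B$ if
$$|\hat x^\top B\hat x-\operatorname{tr}(B\Sigma)|\le\lambda^5\|B\|_F.$$
Let $\Phi_*$ be the vector with entries $\operatorname{tr}(B\Sigma)/\|B\|_F$, and let $w_*$ minimize $\|\Phi_*-\Phi(w)\|_\infty-\xi_w$. At a tame node, the path continues to the child $R'$ of $w_*$. Denote its cell by $\mathcal C'$.

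**Lemma 5.** *W.h.p., if the node is tame, then $\mu(R\setminus R')$ is negligible and every point of $R'$ passes every test.*

*Proof.* Let $K=\{x:\|\Phi(x)-\Phi_*\|_\infty\le\lambda^3\}$. By Lemma 4(i) and a union bound over the tests, $1-\mu(K)$ is negligible. The tests do not depend on the fifth batch, so w.h.p. $W$ contains a point $w_0\in K$.

For every real $b$, we have $\Pr(\xi_w>b+2\lambda^3)\ge e^{-2/\lambda}\Pr(\xi_w>b)$. Apply this given the other shifts, and sum over $w$. With probability at least $e^{-2/\lambda}$, the point $w_*$ beats all other centers by more than $2\lambda^3$.

Replacing $\Phi_*$ by $\Phi(x)$ with $x\in K$ changes each score by at most $\lambda^3$, so $w_*$ still wins. Its score is at most that of $w_0$, which is at most $2\lambda^3$. Thus $R\cap K\subset R'$.

Comparison with $w_0$ also gives $\|\Phi_*-\Phi(w_*)\|_\infty\le\lambda^3+\xi_{w_*}$. Hence every $x\in R'$ satisfies
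$$\|\Phi(x)-\Phi_*\|_\infty\le3\lambda^3+2\xi_{w_*}.$$
W.h.p. all $\xi_w$ are at most $2\lambda^4\log N$, and then the right side is at most $\lambda^5$. ∎

### 3.4 Removing a Constant Fraction of the Data

The next two lemmas produce the two exponents in the threshold. The first uses the tensors (3). If points pass their slices, each contraction raises the Frobenius norm only slightly above its initial size $\sqrt N$. Yet the inlier pivots alone make the full contraction about as large as $N_{\rm in}$.

**Lemma 6 (The Exponent $1/2$).** *In case (a), w.h.p., if the node is tame then $|\mathcal C'|\le(1-\varepsilon/20)|\mathcal C|$.*

*Proof.* **High and low points.** Put
$$H=\frac1{|P_{\rm in}|}\sum_{p\in P_{\rm in}}u_pu_p^\top,\qquad n=\lceil\sqrt N\rceil.$$
Then $\operatorname{tr}H=1$, and Lemma 4(ii) gives $\operatorname{tr}(H\Sigma)\ge(1-\eta)(1+\varepsilon)$. Call $x$ *high* if $\hat x^\top H\hat x\ge1+\varepsilon/2$, and *low* if $\hat x^\top H\hat x<1+\varepsilon/5$.

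By Lemma 2, at most $(1-\varepsilon/10)|\mathcal C|$ points of $\mathcal C$ are not low. Since $\lambda^2n=o(n_0)$ and $n_0\le|\mathcal C|$, it suffices to show that $\mathcal C'$ contains at most $\lambda^2n$ low points.

By (2) and the Paley–Zygmund inequality, $g^\top Hg\ge(1-\eta)\operatorname{tr}(H\Sigma)$ with probability at least $c$. By (8) and (4), a fresh inlier is therefore high and lies in $R$ with probability at least $c/2$. So w.h.p. $Z$ contains $n$ high inliers. Let $X=\{z_1,\dots,z_n\}$ be the first $n$ of them.

**A deterministic claim.** Let $\mathcal C_0=\mathcal C\setminus(T\cup P\cup Z)$. For $V\subset\mathcal C_0$ and $X'\subset Z$, let $\mathcal F(V,X')$ consist of the tests of types (i) and (iii) built with $V,X'$ in place of $Y,Z$.

Call $V$ *admissible* if each $z\in X$ passes all of $\mathcal F(V,X\setminus\{z\})$. Call $y\in\mathcal C_0$ an *impostor for $V$* if

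- $y$ is low,
- $V\setminus\{y\}$ is admissible, and
- $y$ passes all of $\mathcal F(V\setminus\{y\},X)$.

We claim that **every $V\subset\mathcal C_0$ contains fewer than $n$ impostors for $V$.**

Suppose that $y_1,\dots,y_n\in V$ are distinct impostors, and set
$$a_{pi}=\langle u_p,\hat z_i\rangle^2-\langle u_p,\hat y_i\rangle^2,\qquad \bar a_p=\frac1n\sum_{i=1}^na_{pi}.$$
Each $z_i$ is high and each $y_i$ is low, so the average of $\bar a_p$ over $P_{\rm in}$ is at least $\varepsilon/4$. Since $k$ is even, Jensen's inequality gives
$$\sum_p\bar a_p^{\,k}\ge n_0(\varepsilon/4)^k\ge cN^{1/2+\varepsilon}/\lambda. \tag{9}$$

The left side of (9) is the average of $\sum_pa_{pi_1}\cdots a_{pi_k}$ over $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$. We bound these terms from above.

First suppose the indices are distinct. For $0\le j\le k$, let $M_j$ be the tensor (3) built from the pairs $(y_{i_1},z_{i_1}),\dots,(y_{i_j},z_{i_j})$. Then $M_k$ is the scalar to be bounded. By the definition of a pivot,
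$$\|M_0\|_F^2=\sum_{p,q}\langle u_p,u_q\rangle^{2k}\le N+N^2D^{-k/4}\le2N.$$

For $j<k$, write $y=y_{i_{j+1}}$ and $z=z_{i_{j+1}}$. Every nonzero slice $B$ of $M_j$ belongs to $\mathcal F(V\setminus\{y\},X\setminus\{z\})$. Because $y$ is an impostor, both $y$ and $z$ pass $B$. The entries of $M_{j+1}$ are exactly the numbers $\hat z^\top B\hat z-\hat y^\top B\hat y$, one for each slice. Hence
$$\|M_{j+1}\|_F\le2\lambda^5\|M_j\|_F,\qquad\text{and so}\qquad |M_k|\le(2\lambda^5)^k\sqrt{2N}.$$

Tuples with a repeated index form a fraction at most $k^2/n$. All $y_i$ and $z_i$ pass $u_pu_p^\top$, so $|a_{pi}|\le2\lambda^5$. Each such tuple thus contributes at most $N(2\lambda^5)^k$. Altogether,
$$\sum_p\bar a_p^{\,k}\le(2\lambda^5)^k\big(\sqrt{2N}+k^2N/n\big)\le CN^{1/2+\varepsilon/20}.$$
This contradicts (9) and proves the claim.

**From the sample to the cell.** Condition on all data points, the history and the first three batches of the round. Then $Y$ contains each point of $\mathcal C_0$ independently with probability $1/\lambda$. Whether $y$ is an impostor for $Y$ depends only on $Y\setminus\{y\}$, so this event is independent of $\{y\in Y\}$. Therefore
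$$\mathbb E\,\#\{\text{impostors for }Y\text{ in }\mathcal C_0\}=\lambda\,\mathbb E\,\#\{\text{impostors for }Y\text{ in }Y\}\le\lambda n.$$
By Markov's inequality, w.h.p. there are at most $\lambda^2n$ impostors for $Y$.

Now remove this conditioning. For an inlier $z$ of the third batch, the family $\mathcal F(Y,Z\setminus\{z\})$ does not depend on the value of $z$. Apply Lemma 4(i) to those of its members with $\|B\|_\Sigma\le\lambda\|B\|_F$, and take a union bound over $z$ and $B$. It follows that, w.h.p., if the node is tame then $Y$ is admissible.

Every point of $\mathcal C'$ lies in $\mathcal C_0\setminus Y$ and passes all tests, by Lemma 5. So every low point of $\mathcal C'$ is an impostor for $Y$, and there are at most $\lambda^2n$ of them. ∎

The second lemma uses the tests $B_z$. It rests on the fact that the largest of many Gaussian variables tend to have large variance.

**Lemma 7 (The Exponent $d/D$).** *In case (b), w.h.p., if the node is tame then $|\mathcal C'|\le(1-\varepsilon/10)|\mathcal C|$.*

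*Proof.* Condition on the first two batches, and assume (7) and the conclusion of Lemma 4(ii). Let $z$ be the first inlier of the third batch. By (4), w.h.p. $z\in Z$. Its vector $g$ can be written as $g_0+g_1$, where $g_0\sim\mathcal N(0,\Sigma_0)$ and $g_1\sim\mathcal N(0,\Sigma-\Sigma_0)$ are independent. Put
$$h=2(1+\varepsilon/2)\log N.$$

By the Gaussian tail bound and a union bound, except with probability $2N^{-\varepsilon/5}$,
$$\langle u_p,g\rangle^2<h\quad\text{for every pivot with }u_p^\top\Sigma u_p\le1+\varepsilon/4. \tag{10}$$

We next show that at least $m$ pivots exceed $h$. Divide $P_{\rm in}$ into $m$ groups, each of size at least $G=N^{d/D+\varepsilon/2}$. Condition on $g_1$, let $\sigma_p\in\{\pm1\}$ be the sign of $\langle u_p,g_1\rangle$, and set
$$\zeta_p=\sigma_p\langle u_p,g_0\rangle\big/\sqrt{u_p^\top\Sigma_0u_p}.$$
By Lemma 4(ii), these standard Gaussians have correlations at most $\rho=D^{-1/4}$.

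By Slepian's inequality, their maximum over a group stochastically dominates $\sqrt\rho\,\gamma_0+\sqrt{1-\rho}\max_{1\le i\le G}\gamma_i$, where the $\gamma_i$ are independent standard Gaussians. This variable exceeds $\sqrt{2(1-\eta)\log G}$ except with negligible probability. Since $|\langle u_p,g\rangle|\ge\sigma_p\langle u_p,g_0\rangle$, each group contains a pivot with
$$\langle u_p,g\rangle^2\ge2(1-\eta)^2\,\frac Dd\Big(\frac dD+\frac\varepsilon2\Big)\log N\ge2(1-\eta)^2(1+\varepsilon)\log N>h.$$

By (10), all $m$ pivots in $B_z$ satisfy $u_p^\top\Sigma u_p>1+\varepsilon/4$. They need not be inliers. We obtain
$$\operatorname{tr}B_z=m,\qquad \operatorname{tr}(B_z\Sigma)\ge(1+\varepsilon/4)m,\qquad \|B_z\|_F^2\le m+m^2D^{-1/4}\le2m.$$
By Lemma 5, every $x\in\mathcal C'$ passes $B_z$. Hence
$$\hat x^\top B_z\hat x\ge(1+\varepsilon/4)m-\lambda^5\sqrt{2m}\ge(1+\varepsilon/5)\operatorname{tr}B_z,$$
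and Lemma 2 completes the proof. ∎

### 3.5 Proof of Theorem 1

Start at the root. At a node that is not tame, move to the child from Lemma 3. At a tame node, move to the child of $w_*$. Each choice is a function of the history, as required.

By Lemmas 3 and 5, each round lowers $\mu(R)$ by at most $C\lambda^{-1/8}$. Since $C\tau\lambda^{-1/8}\le\lambda^{-1/9}$, condition (4) holds along the whole path. The cells on the path contain inliers, and the filter children meet their size limit, so no node of the path is dropped.

By Lemmas 3, 6 and 7, a round without an output multiplies the size of the cell by at most $1-\varepsilon/20$. The failure probabilities over the $\tau=O(\log N)$ rounds sum to $O(N^{-c})$.

If the path reached round $\tau$ without an output, its cell would have at most $(1-\varepsilon/20)^{\tau-1}N<1$ points. This is impossible, since the cell contains inliers. So the algorithm has an output, and by Lemma 1 that output is $L_*$. ∎

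## 4. Limits of Recovery Under the Haystack Model

### 4.1 A Matching Lower Bound

Let $\mathbb Q$ be the law of $N$ independent $\mathcal N(0,I/D)$ points. Let $\mathbb P$ be the Haystack Model with a uniformly random $L_*$ and a uniformly random set $\mathcal I$ of $N_{\rm in}$ inlier indices. When $N_{\rm in}>d$, any method for exact recovery distinguishes $\mathbb P$ from $\mathbb Q$: one checks whether its $d$-subspace contains more than $d$ points.

An *$r$-point statistic* is a function
$$f(x_1,\dots,x_N)=\sum_{|U|\le r}f_U\big((x_i)_{i\in U}\big),$$
where the $f_U$ are arbitrary functions that are square integrable under $\mathbb Q$. The class contains all polynomials of degree $r$ in the entries of the data. It also contains the traces of the first $r$ powers of any bounded kernel matrix.

Allowing arbitrary functions matters here. Jia and Vijayaraghavan (2026) found RSR instances that defeat low-degree polynomials but are solved by checking tuples of bounded size for near dependence. Counts of such tuples belong to our class. The class does not capture linear algebra on $D$ points at once.

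**Theorem 2 (Failure of Statistics of Few Points).** *Let $D\le N\le D^\kappa$, $d<D$ and $\theta=\min(d/D,1/2)$. Suppose that $1\le N_{\rm in}\le N^{\theta-\varepsilon}$. There is $c>0$ such that every $\lfloor c\log N\rfloor$-point statistic $f$ with finite variance under $\mathbb P$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le CN^{-\varepsilon/16}\Big(\sqrt{\operatorname{Var}_{\mathbb P}f}+\sqrt{\operatorname{Var}_{\mathbb Q}f}\Big).$$

The assumptions force $\theta\ge\varepsilon$. Put $\vartheta=\theta-\varepsilon/2$ and $q=1/(1-\vartheta)\in(1,2)$. The proof uses the following lemma, which is proved in Appendix A.2.

**Lemma 8.** *Let $1\le j\le\log N$. The law of $j$ inliers, averaged over $L_*$, has a density $\ell_j$ with respect to the law of $j$ outliers. It satisfies $\mathbb E_{\mathbb Q}\ell_j^{\,q}\le e^{Cj^2}$.*

*Proof of Theorem 2.* Let $\beta=\varepsilon/8$ and $r=\lfloor c\log N\rfloor$. Choose $c\le1$ so small that $\mathbb E_{\mathbb Q}\ell_j^{\,q}\le N^{\beta j}$ for all $j\le r$. The second moment of $\ell_j$ may be infinite, so we truncate at
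$$b_j=(N_{\rm in}N^{2\beta})^{j/(q-1)}.$$
Let $\mathcal E$ be the event that $\ell_j\le b_j$ on every set of $j\le r$ inliers. A given set violates this with probability at most $b_j^{1-q}\,\mathbb E_{\mathbb Q}\ell_j^{\,q}\le N_{\rm in}^{-j}N^{-\beta j}$. Thus
$$\mathbb P(\mathcal E^c)\le2N^{-\beta}.$$

By the Hoeffding decomposition, we may write $f-\mathbb E_{\mathbb Q}f=\sum_{1\le|U|\le r}f_U$, where each $f_U$ integrates to zero in each of its arguments under $\mathbb Q$. Then $\operatorname{Var}_{\mathbb Q}f=\sum_U\mathbb E_{\mathbb Q}f_U^2$.

The event $\mathcal E$ depends only on $\mathcal I$ and the inliers. It also bounds the relevant densities, so each $f_U1_{\mathcal E}$ is integrable under $\mathbb P$. If $U$ contains an outlier index, integrating over that point gives zero. For $|U|=j$, we have $\mathbb P(U\subset\mathcal I)\le(N_{\rm in}/N)^j$. Hence
$$|\mathbb E_{\mathbb P}f_U1_{\mathcal E}|\le\Big(\frac{N_{\rm in}}N\Big)^j\mathbb E_{\mathbb Q}\big[|f_U|\,\ell_j1_{\ell_j\le b_j}\big]\le\Big(\frac{N_{\rm in}}N\Big)^j\big(b_j^{2-q}N^{\beta j}\,\mathbb E_{\mathbb Q}f_U^2\big)^{1/2}.$$

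Sum over the at most $N^j$ sets of each size $j$, and apply the Cauchy–Schwarz inequality. Since $(2-q)/(q-1)=1/\vartheta-2$, we get
$$\big|\mathbb E_{\mathbb P}[(f-\mathbb E_{\mathbb Q}f)1_{\mathcal E}]\big|^2\le\operatorname{Var}_{\mathbb Q}f\ \sum_{j=1}^r\big(N_{\rm in}^{1/\vartheta}N^{-1+2\beta/\vartheta}\big)^j.$$
The base of this geometric series is at most $N^{-\varepsilon/(4\vartheta)}\le N^{-\varepsilon/2}$. In addition,
$$\big|\mathbb E_{\mathbb P}[(f-\mathbb E_{\mathbb P}f)1_{\mathcal E}]\big|^2=\big|\mathbb E_{\mathbb P}[(f-\mathbb E_{\mathbb P}f)1_{\mathcal E^c}]\big|^2\le2N^{-\beta}\operatorname{Var}_{\mathbb P}f.$$
The two expectations just bounded differ by $\mathbb P(\mathcal E)(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)$, and $\mathbb P(\mathcal E)\ge1/2$. ∎

### 4.2 Comparison of Recovery Guarantees

Table 1 states the guarantees from Section 2.1 as numbers of inliers. Its last two rows have the same exponent, although one allows arbitrary oblivious outliers and the other concerns spherical Gaussian ones.

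| Result | Number of inliers | Outliers |
|---|---|---|
| Hardt and Moitra (2013); Zhang (2016) | more than $(d/D)N$ | general position |
| Bhaskara et al. (2019) | $(d/D)^\ell N$, for $N\gtrsim D^\ell$ | randomly perturbed |
| Maunu et al. (2019) | $dN^{5/6}$, for $N\gtrsim d^3D^3\log^3N$ | spherical Gaussian |
| Soltanolkotabi and Candès (2012) | $d(N/D)^{Cd/D}$ | uniform on the sphere |
| **Theorem 1** | $N^\varepsilon\max(d,N^{\min(d/D,1/2)})$ | general position, oblivious |
| **Theorem 2** (lower bound) | statistics of few points fail at $N^{\min(d/D,1/2)-\varepsilon}$ | spherical Gaussian |

*Table 1: Exact recovery with Gaussian or uniformly distributed inliers, up to constants. The first two rows also cover much more general inliers.*

## 5. Conclusion

Exact recovery in polynomial time is possible with $N^\varepsilon N_*$ Gaussian inliers, however the outliers are arranged in the oblivious model. Theorem 2 gives evidence that this count cannot be improved by a polynomial factor, even in the Haystack Model. Efficient recovery is thus nearly as economical as exhaustive search for $N\le d^{\max(D/d,\,2)}$, and the evidence points to a computational gap beyond that size.

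Several questions remain open:

- Can the lower bound be based on a reduction from a standard problem such as planted clique?
- What is the threshold when the outliers may depend on the inlier sample, or when $D-d=o(D)$?
- Does the threshold persist for noisy inliers, under a quantitative form of (GP)?
- Can it be reached with the $O(NDd)$ cost per iteration of the gradient method of Maunu et al. (2019)?

## Appendix A. Supplementary Proofs

### A.1 Proof of Lemma 2

Condition on the history and all data points. Then $T$ contains each point of $\mathcal C$ independently with probability $1/\lambda$. In view of (5), we may assume $|\mathcal C|\ge\lambda^4D$. A general scaling has about $D^2$ parameters, which is too many for a union bound. Fact 2 reduces this number to $O(D)$.

Let $\mathcal G$ consist of $\mathcal C$ and all sets
$$\{x\in\mathcal C:\ \langle v,x\rangle^2\ge x^\top\operatorname{adj}(S')\,x\}.$$
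Here $v\in\mathbb R^D$, adj denotes the adjugate, and $S'$ is a linear combination of at most $CD$ matrices $yy^\top$ with $y\in\mathcal C$. The constant $C$ is the one given by Fact 2.

There are $N^{O(D)}$ choices of the points $y$. For each choice, membership is decided by the signs of $|\mathcal C|$ polynomials of degree at most $D$ in $O(D)$ variables. Fact 3 gives $\log|\mathcal G|=O(D\log N)$. The family $\mathcal G$ does not depend on $T$.

Put $\gamma=\eta/(2\lambda)$. For each $F\in\mathcal G$, the Chernoff bound gives
$$\Pr\Big(\big||F\cap T|-|F|/\lambda\big|>\gamma|\mathcal C|/\lambda\Big)\le2e^{-\gamma^2|\mathcal C|/(3\lambda)}\le2e^{-\eta^2\lambda D/12}.$$
W.h.p., none of these events occurs. Using this for both $F$ and $\mathcal C$, we obtain
$$\frac{|F|}{|\mathcal C|}\le\frac{|F\cap T|}{|T|}+2\gamma\qquad\text{for all }F\in\mathcal G. \tag{11}$$

Let $S$ be the matrix from Step 1. Since $ASA^\top=I$, Fact 1 gives
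$$I=\sum_{x\in T}(c_xx^\top S^{-1}x)\,\frac{\hat x\hat x^\top}{D}\succeq\frac{1-\eta}{|T|}\sum_{x\in T}\hat x\hat x^\top. \tag{12}$$

Take $S'$ from Fact 2. For a unit vector $v$, define $\psi(x)=D\langle v,Ax\rangle^2/(x^\top S'^{-1}x)$. Then
$$\langle v,\hat x\rangle^2\le\psi(x)\le(1+\eta)\langle v,\hat x\rangle^2.$$
Every set $\{x\in\mathcal C:\psi(x)\ge b\}$ with $b>0$ belongs to $\mathcal G$. Integrating (11) over $0<b\le\lambda$ and using (12), we get, for all unit $v$,
$$\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\min\big(\langle v,\hat x\rangle^2,\lambda\big)\le\frac{1+\eta}{1-\eta}+\eta\le1+4\eta. \tag{13}$$

Now let $Q\succeq0$ have trace 1 and spectral decomposition $\sum_iq_ie_ie_i^\top$. Set $v=\sum_i\pm\sqrt{q_i}\,e_i$ with independent uniform signs, so that $\|v\|=1$. Suppose that $\hat x^\top Q\hat x\ge s$, and put
$$\chi=s\langle v,\hat x\rangle^2/(\hat x^\top Q\hat x).$$
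Then $\chi\le\langle v,\hat x\rangle^2$, $\mathbb E\chi=s$ and $\mathbb E\chi^2\le3s^2$. Since $\min(\chi,\lambda)\ge\chi-\chi^2/(4\lambda)$ and $s\le\sqrt\lambda$,
$$\mathbb E\min\big(\langle v,\hat x\rangle^2,\lambda\big)\ge s(1-\lambda^{-1/2}).$$
Averaging (13) over $v$ proves the lemma. ∎

### A.2 Proof of Lemma 8

Both laws are invariant under a common orthogonal transformation of the $j$ points. They therefore have the same conditional law given the Gram matrix $\Gamma$. Note that $j\le\log N<d$, because $d\ge\varepsilon D$.

For real $\nu>j-1$, consider the Wishart density on positive definite $j\times j$ matrices,
$$p_\nu(\Gamma)=\frac{(\det\Gamma)^{(\nu-j-1)/2}e^{-\nu\operatorname{tr}\Gamma/2}}{K(\nu)},\qquad K(\nu)=\Big(\frac2\nu\Big)^{j\nu/2}\pi^{j(j-1)/4}\prod_{i=0}^{j-1}\mathrm{Gamma}\Big(\frac{\nu-i}2\Big).$$
The Gram matrix has density $p_d$ for inliers and $p_D$ for outliers. Hence $\ell_j=p_d/p_D$.

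Put $\nu_0=qd+(1-q)D=q(d-\vartheta D)$, which lies in $[\varepsilon D/2,D]$. Then
$$\mathbb E_{\mathbb Q}\ell_j^{\,q}=\int p_d^{\,q}\,p_D^{1-q}=\frac{K(\nu_0)}{K(d)^qK(D)^{1-q}}.$$
For $\nu\ge2j$, Stirling's formula gives
$$\log K(\nu)=-\frac{j\nu}2-\frac{j(j+1)}4\log\nu+a_j+O(j^3/\nu),$$
where $a_j$ does not depend on $\nu$.

In $\log K(\nu_0)-q\log K(d)-(1-q)\log K(D)$, the terms $a_j$ and the terms linear in $\nu$ cancel. The numbers $\nu_0$, $d$ and $D$ are within constant factors of one another, so the logarithmic terms contribute $O(j^2)$. The error term is $O(j^3/D)=O(j^2)$. ∎

## References

- A. Bakshi and P. K. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. *SODA*, 2021.
- J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.
- A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
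- J. Błasiok, R.-D. Buhai, P. K. Kothari, and D. Steurer. Semirandom planted clique and the restricted isometry property. *FOCS*, 2024.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.
- D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. *SODA*, 2024. arXiv:2402.04799.
- A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.
- I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*, 2025.
- I. Diakonikolas, D. M. Kane, J. C. H. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. *NeurIPS*, 2023.
- I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
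- M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
- S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
- H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
- G. Lerman and T. Maunu. An overview of robust subspace recovery. *Proc. IEEE*, 106, 2018.
- G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15, 2015.
- G. Lerman and T. Zhang. Theoretical guarantees for the subspace-constrained Tyler's estimator. arXiv:2403.18658, 2024.
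- G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.
- T. Maunu, T. Zhang, and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 20, 2019.
- G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.
- P. Raghavendra and M. Yau. List decodable subspace recovery. *COLT*, 2020.
- M. Rahmani and G. K. Atia. Coherence pursuit: Fast, simple, and robust principal component analysis. *IEEE Trans. Signal Process.*, 65, 2017.
- M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40, 2012.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
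- T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 2016.
- Z. Zhu, Y. Wang, D. P. Robinson, D. Naiman, R. Vidal, and M. C. Tsakiris. Dual principal component pursuit: Improved analysis and efficient algorithms. *NeurIPS*, 2018.
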